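# Limits of Anticipation in Incremental Learning of Temporal Patterns

Claude

*Autonomous unpublished manuscript*

Abstract—**The anticipation model of Wang and Yuwono stores temporal sequences in shared context detectors, and learns from mismatches between anticipated and actual components. This paper determines how few mismatches any learner can make. The sequences are assumed to be noise-free, to begin with unique identifiers, to have total length at most $N$, and to be storable with $m$ detectors of unrestricted degree. For fixed $\epsilon>0$ and $m^{1+\epsilon}\le N\le 2^m$, the optimal worst-case number of mismatches is proven to be $\Theta(m\log\log N)$ when the symbol set may grow with $m$. If also $N\ge m^{2+\epsilon}$, the same holds for sequences that are binary apart from their identifiers. With a growing symbol set, the lower bound also applies to the number of detectors in any memory that avoids interference by never altering a detector. The upper bound holds for every symbol set, every $m$, and every $N\ge4$. It is attained by a voting procedure whose running time is not restricted.**

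## I. INTRODUCTION

A system that learns temporal patterns one after another should profit from what it has seen, and should not lose it. These two demands pull in different directions. Shared representations allow familiar parts of a new pattern to be anticipated, but they also let later training damage earlier traces [12].

Building on the work of Wang and Arbib [14], Wang and Yuwono [15], [16] proposed the anticipation model. Each of its detectors recognizes a context and anticipates the next component, and the longest matching context wins. Learning is driven by mismatches. Wang and Yuwono proved that, with enough detectors and short-term memory, the model acquires any finite set of sequences incrementally [16]. Their proof bounds the number of mismatches by the total length $N$ times the length of the longest sequence. They also observed substantial sharing, with 1088 detectors serving 2520 components. The bound takes no account of this sharing, so it is natural to ask how many mismatches are needed when the sequences fit into $m$ detectors.

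Several later lines of work bear on this question. Dekel *et al.* [5] learn context trees with a perceptron. Their bounds involve a norm that penalizes long contexts, rather than the number of contexts. Herbster *et al.* [6] and Cesa-Bianchi *et al.* [3] studied the prediction of binary labels on the nodes of a graph. On a tree of depth $r$ whose label changes across $m$ edges, $O(m\log r)$ mistakes suffice [3]. The logarithm cannot in general be removed, because an adversary who picks the nodes can force a binary search for each change. More recently, Kosoy [9] gave a predictor that makes $O(\log N)$ mistakes per Lempel–Ziv phrase (see also [1]). The last two approaches pay a logarithmic factor for each unit of description.

A sequential memory differs from a labeled tree in one respect. The memory generates its own inputs, so an adversary has to pay in detectors for the places at which the learner is tested. We show that this reduces the factor from a logarithm to a double logarithm, and no further. One deterministic learner, unrestricted in running time, makes $O(m\log\log N)$ mismatches on all noise-free sequences with unique identifiers that fit into $m$ detectors. Conversely, when $m^{1+\epsilon}\le N\le2^m$ and $O(m)$ symbols are available, every learner can be forced to make $\Omega(m\log\log N)$ mismatches, whatever retraining or chunking it uses.

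The proofs use several known ideas. The lower bound embeds the classical binary search adversary [10] in sequences. The upper bound follows the words that are called left special in combinatorics on words [2]. The halving count in Lemma 2 adapts the arguments of Kärkkäinen *et al.* [7] and of Kempa and Kociumaka [8]. Lemma 4 is modeled on the fact that a Burrows–Wheeler transform with few runs induces a piecewise translation (see [13]). The final step is the weighted majority algorithm [11].

Section II defines the problem, and Section III proves the lower bound. Section IV analyzes the structure of sequences that fit into few detectors. Section V uses this structure to construct the learner. Section VI discusses the results, and the Appendix treats binary sequences.

## II. SEQUENTIAL MEMORIES AND LEARNERS

### A. Terminology

A *word* is a finite string of symbols, and $|w|$ is the length of $w$. A *suffix* is what is called a right subsequence in [16]. As in [16], every *sequence* begins with an *identifier*, a symbol that occurs nowhere else. Every sequence has at least two components. A *history* is a nonempty prefix of a sequence. Logarithms are to base two.

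### B. Basic Model Description

We keep only the input–output behavior of the detector layer. A *detector* $u\to c$ consists of a nonempty word $u$, its *context*, and a symbol $c$. Its *degree* is $|u|$. A *memory* is a finite set of detectors with distinct contexts. On a word $w$, the winner is the detector with the longest context that is a suffix of $w$. This is the temporal masking property of [15]. Let $\alpha(w)$ be the symbol of the winner, with $\alpha(w)=\bot$ if there is none.

A memory *stores* a set of sequences if $\alpha(h)$ is the component following $h$, for every history $h$ other than a whole sequence. Each identifier must then be a context, so there are no more sequences than detectors. Let $\mathcal S(m,N)$ consist of the lists of sequences that have total length at most $N$ and can be stored with at most $m$ detectors.

A *learner* receives the sequences in order, one component at a time. Before each component other than an identifier, it anticipates a symbol or abstains. A wrong anticipation or an abstention is a *mismatch*. Only the first presentation of each sequence is counted. The learner may use everything it has seen in any way, so retraining and chunking are free.

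An *incremental memory* starts empty, and after each sequence it holds a memory that stores all sequences received so far. It may read the whole new sequence, and all old ones, before updating. A *change* is the addition or removal of one detector.

## III. A LOWER BOUND FOR INCREMENTAL LEARNING

Consider the sequences X-B-A-E and Y-C-B-A-D-C-B-A-E. The three detectors A $\to$ E, C-B-A $\to$ D, and D-C-B-A $\to$ E handle every occurrence of A. In effect, they test how much of C-B-A has been read since the identifier. After the test, and apart from the identifiers, the first sequence is still a suffix of the second. Hence another test can follow. Repeating this device lets a few sequences carry out many binary searches at once.

**Theorem 1:** Let $m\ge12$ and $N\ge64m$, and put

$$s=\left\lfloor\log\min\left\{\frac m6,\ \frac13\log\frac Nm\right\}\right\rfloor .$$

There is a distribution on $\mathcal S(m,N)$, using at most $m$ symbols, on which every learner makes at least $ms/24$ mismatches in expectation. On the same distribution, every incremental memory makes at least $ms/24$ changes in expectation. Both may be randomized.

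*Proof:* Let $P=2^s$. Take distinct symbols $x_0,\dots,x_P$, $a_1,\dots,a_P$, and $e_1,\dots,e_P$, and write $e_0=x_0$. Define

$$U_0=x_Px_{P-1}\cdots x_0,\qquad U_j=U_{j-1}\,a_j\,U_{j-1}\,e_j .$$

Choose $\theta_1,\dots,\theta_P$ independently and uniformly from $\{1,\dots,P\}$. For $1\le i\le P$, let $V_0(i)=x_i\cdots x_0$ and

$$V_j(i)=\begin{cases}V_{j-1}(i)\,a_j\,U_{j-1}\,e_j&\text{if } i\ge\theta_j\\ V_{j-1}(i)\,e_j&\text{otherwise.}\end{cases}$$

By induction, $V_j(i)$ is a suffix of $U_j$, and its length increases strictly with $i$. The sequences are $S_i=I_iV_P(i)$ for $1\le i<P$, where $I_i$ is an identifier. Since $|U_P|+2=2^P(P+3)$, their total length is at most $8^P$.

These sequences are stored by the following detectors, at most $6P$ in all:

$$I_i\to x_i,\qquad x_i\to x_{i-1},\qquad a_j\to x_P,$$

$$e_{j-1}\to e_j,\qquad V_{j-1}(\theta_j)\to a_j,\qquad a_jU_{j-1}\to e_j. \tag{1}$$

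Only the histories ending in some $e_{j-1}$ need checking. The first one in $S_i$ is $I_iV_{j-1}(i)$. It matches the second context in (1) exactly when $i\ge\theta_j$, and it never matches the third. Every later one ends in a complete copy of $U_{j-1}$. Such a copy is followed by $e_j$ if it is preceded by $a_j$, and by $a_j$ otherwise. This agrees with (1).

Present the sequences in phases $d=1,\dots,s$. Phase $d$ contains the $S_i$ for which $i$ is an odd multiple of $P/2^d$. Write $i$ and $\theta_j-1$ with $s$ binary digits. Before phase $d$, the data depend on $\theta_j$ only through the first $d-1$ digits of $\theta_j-1$. Exactly one $i$ in phase $d$ shares these digits. For this $i$, the $d$th digit of $\theta_j-1$ decides whether $i\ge\theta_j$. For the other $i$ in the phase, that digit is irrelevant.

Thus, for each pair $(d,j)$, there is a history $I_iV_{j-1}(i)$ whose next component is a fair choice between $a_j$ and $e_j$, given all that precedes it. A learner fails there with probability at least $1/2$. So does the memory held before $S_i$ was presented. When the memory fails, the update for $S_i$ must change a detector whose context ends in $e_{j-1}$. These changes are distinct for distinct pairs $(d,j)$. Both expectations are therefore at least $Ps/2$.

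Finally, present $\lfloor m/(6P)\rfloor\ge m/(12P)$ independent copies of the construction over disjoint symbol sets. They use at most $m$ detectors and $m$ symbols. Their total length is at most $m8^P\le N$. Q.E.D.

*Remark 1:* If $m^{1+\epsilon}\le N\le2^m$ for a fixed $\epsilon>0$, then $s=\log\log N-O(1)$.

*Remark 2:* Suppose that an incremental memory avoids interference by never altering or releasing a committed detector. Each of its changes adds a detector. In the range of Remark 1, it is thus forced to use $\Omega(\log\log N)$ times as many detectors as the sequences require. This is a quantitative form of the trade-off between sharing and interference discussed in [16].

## IV. STRUCTURE OF STORED SEQUENCES

In this section and the next, we fix $N\ge4$, a list in $\mathcal S(m,N)$, and a memory that stores it. Each whole sequence $S$ is regarded as followed by a new symbol #, which is part of no history. We add the detector $S\to\#$, replacing any detector with the same context. This at most doubles the number of detectors, and we reuse $m$ for the new bound. If $h_1,h_2,\dots$ are the histories in order of presentation, then $h_t$ is always followed by $\alpha(h_t)$.

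Put $R=\lceil\log N\rceil$, $Q=R^3$, and $K=R^4$.

The aim is to isolate $O(mQ)$ words at which anticipation is difficult, and to show that they move in only $O(m)$ groups.

### A. Forks and Tracks

The suffixes of histories form a tree, in which the parent of a word is obtained by deleting its first symbol. The root is the empty word. Because identifiers are unique, the leaves are exactly the histories. A word with at least two children is called a *fork*. For example, A is a fork for the sequences C-A-T and E-A-R. The root is always a fork.

Suppress the nodes with one child, and call the resulting tree $\mathcal T$. Its edge $(u,v)$ stands for the suffixes of $v$ that are longer than $u$, including $v$. The edge is *cut* if one of these is a context, and *inner* if $v$ is a fork. At most $m$ edges are cut, and $\alpha(u)=\alpha(v)$ on every other edge.

The *match* $w_t$ is the longest suffix of $h_t$ that is a suffix of an earlier history, with $w_1$ empty. Every match is a fork. A nonempty fork first becomes the match when its second child appears. We say that a fork $w$ is *revealed* at the first time $t$ with $w_t=w$, and we put $\lambda(w)=\alpha(h_t)$. A learner observes $\lambda(w)$, but not $\alpha(w)$.

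If $wc$ is a fork, then $w$ is a fork that is revealed earlier. Indeed, if $xwc$ and $ywc$ have appeared by time $t$, then $xw$ and $yw$ have appeared by time $t-1$.

Time $t$ is *exceptional* if $\alpha(h_t)\ne\alpha(w_t)$. At such a time a context appears for the first time, so there are at most $m$ exceptional times. A fork is *exceptional* if $\lambda(w)\ne\alpha(w)$. There are at most $m$ of these.

For $\phi\in\{\alpha,\lambda\}$, the $\phi$-*successor* of a fork $w$ is the word $w\phi(w)$, provided that it is a fork. Successors partition the forks into chains, called $\phi$-*tracks*. The word *track* alone means $\lambda$-track. A learner knows how the revealed forks are arranged into tracks.

Suppose that $(u,v)$ is an uncut inner edge whose ends have $\alpha$-successors $uc$ and $vc$. Then $(uc,vc)$ is an inner edge, because a fork strictly between its ends would yield one strictly between $u$ and $v$. This succession partitions the inner edges into chains, called *lanes*. The *width* $|v|-|u|$ is constant along a lane.

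**Lemma 1:** There are at most $2m$ $\alpha$-tracks, $3m$ tracks, and $6m$ lanes.

*Proof:* Call an edge blocked if every downward path that starts with it and ends at a leaf contains a cut edge. An uncut blocked edge has at least two blocked edges directly below it. Hence there are no more uncut blocked edges than cut edges, and at most $2m$ edges are blocked.

Suppose that a fork $w$ has two unblocked child edges. They lead without cuts to histories $h$ and $h'$. Neither is a whole sequence, since whole sequences are contexts. Both are followed by $c=\alpha(w)$, so $wc$ is a fork.

Thus a fork with no $\alpha$-successor has a blocked child edge, and at most one unblocked child edge. There are at most $2m$ such forks, which bounds the $\alpha$-tracks. The exceptional forks end at most $m$ further tracks. The last edge of a lane is blocked, or is the parent edge or the unblocked child edge of a fork with no $\alpha$-successor. There are at most $6m$ such edges. Q.E.D.

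### B. Zones

Let $f(w)$ be the number of histories ending in $w$. A symbol $c$ *dominates* $w$ if $f(wc)>f(w)/2$. Since $\sum_cf(wc)\le f(w)$, at most one symbol does so. A fork $w$ is $\phi$-*rare* if $|w|<2Q$, or if at least $|w|/(2R)$ nonempty suffixes of $w$ are not dominated by $\phi(w)$.

**Lemma 2:** For $\phi\in\{\alpha,\lambda\}$, each $\phi$-track contains at most $7Q$ $\phi$-rare forks.

*Proof:* All forks of the $\phi$-track are prefixes of its last fork $x$. Fix a starting position in $x$, and extend a word from there to the right. Its value of $f$ never increases and stays between $1$ and $N$. Hence it drops by a factor of two or more at most $R$ times.

A rare fork $w\ne x$ with $D\le|w|<2D$ and $|w|\ge2Q$ accounts for at least $D/(2R)$ such drops. All of them belong to starting positions below $2D$. There are therefore at most $4R^2$ such forks for each $D=1,2,4,\dots,2^{R-1}$. The total is at most $4R^3+2Q+1\le7Q$. Q.E.D.

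For an integer $\xi\in[Q,2Q)$, let $b_0=0$ and $b_i=\xi R^{i-1}$ for $i\ge1$. An inner edge $(u,v)$ *straddles* $b_i$ if $|u|<b_i\le|v|$, its width is less than $b_i$, and at least one of its ends is $\alpha$-rare.

**Lemma 3:** For some $\xi$, there are only $O(m)$ pairs of a lane and an index $i$ such that an edge of the lane straddles $b_i$.

*Proof:* Let $\Delta$ be the width of the lane. If $\Delta>R^{i-1}$, then $R^{i-1}<\Delta<b_i<R^{i+3}$. This allows at most four values of $i$ per lane.

If $\Delta\le R^{i-1}$, a straddling edge satisfies $QR^{i-1}\le|v|<2QR^{i-1}$, so the edge determines $i$. It also determines $\xi$, because $(|u|,|v|]$ contains at most one multiple of $R^{i-1}$. By Lemmas 1 and 2, at most $6m\cdot14Q$ inner edges have an $\alpha$-rare end, and rareness does not depend on $\xi$. Averaged over the $Q$ values of $\xi$, this case gives at most $84m$ pairs. Q.E.D.

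Fix such a $\xi$. The *stem* of a fork $w$ with $b_i\le|w|<b_{i+1}$ is its suffix of length $b_i$. Only indices $i\le R$ occur. The forks with a given stem form a *zone*, which is connected in $\mathcal T$. The first fork of a zone to be revealed is its *head*.

A zone is *mixed* if it contains an exceptional fork or both ends of a cut edge. There are at most $2m$ mixed zones, and $\lambda$ is constant on every other zone.

The *default* of a zone is the symbol that dominates more than half of the nonempty suffixes of its stem, if such a symbol exists. If $\phi(w)$ is not the default of the zone of $w$, or if there is no default, then $w$ is $\phi$-rare. For $i=0$ this holds because $|w|<2Q$. For $i\ge1$, at least $b_i/2>|w|/(2R)$ suffixes are not dominated by $\phi(w)$.

### C. Blocks

A fork $w$ is *light* if its zone is mixed and $\lambda(w)$ is not the default. Each track has at most $7Q$ light forks, so the set $L$ of light forks has at most $21mQ$ elements. For $w\in L$, let $Tw$ be the next light fork on its track, if any.

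Order the symbols by first appearance. List the forks zone by zone, and within a zone in lexicographic order of their reversals, which is a preorder of $\mathcal T$. Two consecutive elements $w,w'$ of $L$ are *parallel* if the following conditions hold.

1) They lie in one zone, and $\lambda(w)=\lambda(w')$.
2) $Tw$ and $Tw'$ exist, and arise from $w$ and $w'$ by appending the same word.
3) $Tw$ and $Tw'$ lie in one zone and are consecutive in $L$, in this order.

Break the list $L$ between all consecutive elements that are not parallel. The resulting intervals are called *blocks*.

**Lemma 4:** There are $O(m)$ blocks.

*Proof:* We first treat $L^*$ and $T^*$, defined like $L$ and $T$ with $\alpha$ in place of $\lambda$, and with the same mixed zones. Call an inner edge a bond if it is uncut and its ends are elements of $L^*$ in one zone. Deleting the cut edges splits the mixed zones into at most $3m$ connected sets, on each of which $\alpha$ is constant. So the bonds join $L^*$ into at most $3m$ components.

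From a bond, follow its lane to the first later edge with an end in $L^*$. Call the bond faithful if this edge exists and is again a bond. We claim that only $O(m)$ bonds are unfaithful.

At most $6m$ bonds are the last bond of their lane. Let $(u_0,v_0)$ be any other unfaithful bond, and let $(u,v)$ be the first later edge with an end in $L^*$. This edge is uncut, because the lane continues to another bond. Its ends must then lie in different zones, so $|u|<b_i\le|v|$ for some $i$. Since $|u_0|<b_i$, and $u_0$ and $v_0$ share a zone, the width is less than $b_i$. Thus $(u,v)$ straddles $b_i$.

The edges of the lane with $|u|<b_i\le|v|$ are consecutive, and none is a bond. So $(u_0,v_0)$ is the last bond before them, and it is determined by the lane and $i$. Lemma 3 proves the claim.

The faithful bonds therefore join $L^*$ into $O(m)$ connected pieces. On a piece with at least two forks, $\alpha$ is constant and $T^*$ appends one fixed word. Hence $T^*$ maps the piece, preserving order, onto a connected subset of one zone. The images of the pieces are disjoint. They miss only the first element of $L^*$ on each $\alpha$-track. Adding these elements as singletons gives a second partition of $L^*$ into $O(m)$ connected sets.

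Two disjoint connected subsets of a tree cannot alternate in preorder as $y_1<y_1'<y_2<y_2'$, because both would contain the lowest common ancestor of $y_1'$ and $y_2$. A string over $p$ letters with no such alternation has at most $2p-1$ runs [4]. So each of the two partitions divides the list $L^*$ into $O(m)$ runs.

Consecutive elements $w,w'$ of $L^*$ are now parallel, with respect to $\alpha$ and $T^*$, unless $w$ ends a run of the first partition or $T^*w$ ends a run of the second. This excludes $O(m)$ pairs.

We return to $\lambda$. The sets $L$ and $L^*$ differ only in exceptional forks. Call $w\in L$ disturbed if it is exceptional, or if the first later fork on its track that is light or exceptional is exceptional. At most $2m$ forks are disturbed, and $T$ agrees with $T^*$ on all other elements of $L$. Thus a consecutive pair in $L$ can fail to be parallel only in the following cases.

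1) One of its members is disturbed.
2) An exceptional fork lies between its members in the list.
3) It is consecutive in $L^*$ but not parallel there.
4) It is parallel in $L^*$, and an exceptional fork lies between its images.

Each case covers $O(m)$ pairs. Q.E.D.

### D. Companions

The learner of Section V will have to be told that two tracks pass through the same zone. Naming a track outright takes about $\log m$ bits, which is too many. The next lemma provides short lists to choose from.

For a track $X$ and a time $t$, let $C_t(X)$ be the set of pairs

$$(\text{track of }v',\ |v|-|v'|),$$

where $v\in X$, the forks $v$ and $v'$ are revealed by time $t$ and lie in one zone, and that zone has at most $K$ revealed forks at time $t$. A learner can compute this set.

**Lemma 5:** $\sum_X\max_t|C_t(X)|=O(mRK^2)$.

*Proof:* Call a zone a junction if its stem is a fork or if it contains the first fork of a track. Call a zone a feeder if it contains the predecessor, on its track, of a fork in a junction.

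Consider forks of one zone, with stem of length $b_i$, that share a suffix of length $b_i+1$. Their predecessors lie in a single zone. If the stem is not a fork, this applies to the entire zone. If the stem is a fork, it applies to the forks below each inner edge leaving the stem. Each track has at most one fork of length $b_i$, and each lane has at most one edge whose upper end has that length. By Lemma 1, there are $O(mR)$ feeders.

Split $X$ into stretches, beginning a new one at each fork in a junction. Let $v$ directly follow $v^-$ within a stretch. Taking predecessors maps the revealed forks in the zone of $v$ injectively to revealed forks in the zone of $v^-$. It preserves tracks and differences of length. So, at a fixed time, the number of revealed forks in the zone does not increase along a stretch, and no new pairs arise. Each stretch therefore contributes at most $K$ pairs to $C_t(X)$.

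Among the stretches that contain a revealed fork, all but the last are fully revealed and end in a feeder. If such a stretch contributes, its final fork is among the first $K$ revealed forks of that feeder. Let $n_X$ count the forks of $X$ that are among the first $K$ revealed in some feeder. Then $|C_t(X)|\le K(n_X+1)$ for all $t$, and $\sum_Xn_X=O(mRK)$. Q.E.D.

## V. LEARNING WITH FEW MISMATCHES

We first describe a *student* who is helped by a *teacher*. The teacher knows the memory and all the sequences. It sends $R$ and $\xi$ at the start, and afterward sends bits only after a mismatch. The teacher is removed in Section V-C.

### A. Records of the Student

The *rank* of a light fork is its position in the list of light forks of its zone. Its *lag* is its length minus the length of the head of the zone. The *card* of a zone is a numbered record of the sizes of its blocks, in order. The *address* of a light fork consists of its card, rank, and lag. An address determines a block.

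On a block where it is defined, $T$ leads to a single zone and changes rank and lag by constants. The *entry* of the block consists of the card of that zone and the two constants. The *entry* of a track is the address of its first light fork. By Lemmas 1 and 4, there are $O(m)$ entries.

The student holds some of the cards and entries. By starting from the entry of a track and applying block entries for as long as it can, it obtains the *itinerary* of the track. This lists the addresses of an initial run of the light forks of the track, whether revealed or not. These forks are said to be *located*. The student may know an address without knowing the word that has it.

A zone is *attached* once the student has been told which card belongs to its stem, and whether its head is light. A zone is *divided* once two of its revealed forks have different values of $\lambda$. A zone is *large* if it has more than $K$ light forks. Divided zones and large zones are mixed, and there are at most $21m/R$ large zones.

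The student also stores the symbols of some blocks and the defaults of some zones. Finally, it keeps a guess $g(z)$ for every word $z$ of length $b_i$, $i\ge1$, that has appeared. Initially, $g(z)$ is the symbol that followed the first appearance of $z$.

### B. Formal Description

Let $w$ be the current match. The student uses the first applicable rule, and abstains if the symbol called for is not available.

*Rule 1:* If $w$ has been the match before, anticipate the symbol that followed on the last such occasion.

*Rule 2:* If $w$ is the head of a zone with stem $z$, anticipate $g(z)$.

*Rule 3:* If the zone of $w$ is not yet divided, anticipate the value of $\lambda$ at its head.

*Rule 4:* Otherwise the zone is divided, and it is attached by the procedure below. Look in the itinerary of the track of $w$ for an address with the card of this zone and with lag $|w|-|\text{head}|$. Such an address can belong only to $w$, since a track has at most one fork of each length. If it is found, anticipate the symbol stored for its block. If not, anticipate the stored default of the zone.

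**After a mismatch under Rule 2.** Let $h_\tau$ be the first history ending in $z$. Let $\kappa(z)$ be the shortest context that is a suffix of $h_\tau$ and is longer than $z$. If there is none, the initial guess already equals $\alpha(z)$. Otherwise $\kappa(z)$ also first appears at time $\tau$.

Group the words of lengths $b_i$, $i\ge1$, by their value of $\kappa$. There are at most $m$ groups. Each group consists of the suffixes of one history $h_\tau$ whose indices $i$ form an interval, and $\alpha$ is constant on it. If $\lambda(w)=\alpha(z)$, the teacher sends this interval, and the student sets $g$ to $\lambda(w)$ on the whole group. If not, nothing is updated.

**After a mismatch under Rule 3 or 4.** The teacher first attaches all unattached zones that have a revealed head and are divided or large. It takes them in the order in which their heads were revealed. A zone becomes divided only through a mismatch under Rule 3. Hence each of these zones is either the zone of $w$, which is indicated by one bit, or a large zone, which is named by the time at which its head was revealed.

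To attach a zone, the teacher says whether its head is light. If it is not, the teacher sends the card. If it is, the teacher runs Locate on the head and gives the position of the head in its itinerary. This identifies the card.

Next the teacher says whether $w$ is light. If it is not, the student stores $\lambda(w)$ as the default. If it is, the teacher runs Locate on $w$, and the student stores $\lambda(w)$ for the block of $w$.

A light fork that is not located always causes a mismatch under Rule 4. The following property is therefore maintained.

(P) If the zone of a light fork is divided just after that fork is revealed, then the fork is located by the end of that time step.

**The procedure Locate.** Its argument is a revealed light fork whose track $X$ is known to the student. Until this fork is located, the teacher performs a *pass* on the first light fork $v$ of $X$ that is not located. The student knows which entry is missing. The pass conveys the address of $v$, from which the student computes that entry. The teacher announces which of three cases holds.

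*Case 1: The zone of $v$ is attached.* By (P), either $v$ is the current match, or the head is light and has the same value of $\lambda$ as $v$. The student can list the revealed forks of $X$ in attached zones that meet the second description. All are light, so there are at most $7Q$. The teacher indicates $v$, which gives the card and the lag.

The forks previously treated under Case 1 in this zone have known words and ranks. Add the ranks $0$ and $n+1$ to theirs, where $n$ is the number of light forks in the zone. By comparing words, the student finds the two neighboring known ranks between which $v$ falls. The teacher says which is nearer and sends the distance to it.

*Case 2: The zone is not attached, and $v$ is its head.* No card has yet been sent for this zone. The teacher sends the card and the rank of $v$. The lag is zero.

*Case 3: The zone is not attached, and its head $o$ is not $v$.* The teacher sends the index in $C_t(X)$ of the pair $(\text{track of }o,\ |v|-|o|)$, which gives the lag. It then runs Locate on $o$ and sends the position of $o$ in its itinerary, which gives the card. Last, it sends the rank of $v$.

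The recursion terminates, because $o$ is revealed before $v$, and Locate handles only forks revealed no later than its argument.

We must also check that the pair in Case 3 belongs to $C_t(X)$. While a zone is being attached, $v$ is revealed no later than the head of that zone, and $o$ is revealed earlier still. If the zone of $v$ were divided or large, it would thus have been attached already. The same is true once all attachments are complete. So the zone of $v$ is neither divided nor large. All its revealed forks are then light, and there are at most $K$ of them, as required.

### C. Performance

**Lemma 6:** The student makes $O(m)$ mismatches, and the teacher sends $O(m\log R)$ bits.

*Proof:* Under Rule 1, a mismatch implies that the current time or the previous occasion is exceptional. This happens at most $2m$ times.

Under Rule 2, suppose that $\lambda(w)\ne\alpha(z)$. Then $w$ is exceptional, or some context is a suffix of $w$ and is longer than $z$. Such a context determines the zone. So at most $2m$ heads are of this kind, the root among them. Every other mismatch under Rule 2 corrects a group permanently, which happens at most $m$ times.

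Under Rule 3, there is at most one mismatch per mixed zone. Under Rule 4, each mismatch supplies a default, a block symbol, or an entry that was missing. The total is $O(m)$.

Next we count passes. A pass begins with a missing entry and ends with that entry stored. Suppose that a pass nested inside it concerns the same entry. The fork of the nested pass lies in the same zone and is revealed no later than the head, so it is the head. That pass falls under Case 2 and stores the entry at once. Hence there are at most two passes per entry, and $O(m)$ in all. Also, no fork is the subject of two passes.

Encode each nonnegative integer $x$ by a prefix code of length $O(\log(x+2))$. By concavity, $O(m)$ integers whose sum is at most $mR^{O(1)}$ take $O(m\log R)$ bits. This covers the following messages.

1) The block sizes on all cards sum to at most $|L|\le21mQ$.
2) Each distance in Case 1 is the length of the smaller part when an interval is split in two. A unit segment lies in the smaller part at most $\log(n+1)$ times. The distances therefore sum to $O(mQR)$.
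3) Each track is the subject of at most $7Q$ passes. By Lemma 5, the indices in Case 3 sum to $O(mQRK^2)$.

Naming a large zone and giving the rank of its head take $O(R)$ bits, or $O(m)$ bits over all large zones. The remaining messages are $R$ and $\xi$, control bits, intervals of indices $i\le R$, positions in lists of length $O(Q)$, and ranks of at most $K$. There are $O(m)$ of them, and each takes $O(\log R)$ bits. Q.E.D.

**Theorem 2:** There is a deterministic learner, with no restriction on running time, that makes $O(m\log\log N)$ mismatches on every list in $\mathcal S(m,N)$, for all $m$ and all $N\ge4$. It is not told $m$ or $N$, and the constant does not depend on the symbol set.

*Proof:* We use weighted majority [11]. For each finite binary string $\sigma$, run a copy of the student that reads its messages from $\sigma$, and give it weight $4^{-|\sigma|}$. The weights sum to two. A copy whose string runs out, or cannot be interpreted, abstains from then on.

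The learner anticipates a symbol supported by the greatest total weight. After a mismatch, it halves the weight of every copy that was not correct. The correct copies held at most half of the total, so the total falls to at most $3/4$ of its value.

One string is the actual message stream of the teacher. By Lemma 6, it has length $B=O(m\log R)$, and its copy makes $E=O(m)$ mismatches. If the learner makes $M$ mismatches, then

$$4^{-B}2^{-E}\le2\,(3/4)^M .$$

Hence $M=O(B+E)=O(m\log\log N)$. Q.E.D.

Theorems 1 and 2, together with Remark 1, give the main conclusion.

**Corollary 1:** Fix $\epsilon>0$, and let the symbol set be unrestricted. For all sufficiently large $m$ and for $m^{1+\epsilon}\le N\le2^m$, the least worst-case number of mismatches on $\mathcal S(m,N)$ is $\Theta(m\log\log N)$. This holds for deterministic learners, and in expectation for randomized learners.

*Remark 3:* The learner of Theorem 2 needs no external retraining. Between sequences, it can keep just the order of the identifiers and a smallest memory for the sequences received so far. That memory has at most $m$ detectors, and the past can be regenerated from it.

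## VI. DISCUSSION

The results show how far the mismatch bound of [16] can be improved. The cost of learning can be made to follow the number of shared detectors, with the total length entering only through a double logarithm. In the range of Corollary 1, no learning rule can remove this last factor. The chunking network of [16] is subject to the same limit.

The two proofs give the same reason for the double logarithm. In Theorem 1, each further test doubles the length of the sequences. So about $\log N$ tests fit, and each is located among about $\log N$ sequences. Lemma 2 shows that a similar restriction always holds, since a track can depart from the defaults only $O(\log^3N)$ times. What has to be learned for each block is then, on average, a choice among $(\log N)^{O(1)}$ possibilities.

Theorem 1 does not conflict with the flat retraining curve reported in [16]. That curve concerns short sequences, whereas the contexts in Theorem 1 grow exponentially with $P$.

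Three questions are not settled here. First, the anticipations in Theorem 2 come from a vote among infinitely many students, and we do not know whether a local winner-take-all rule, or any polynomial-time rule, attains the same bound. Second, Theorem 2 bounds mismatches only, so the lower bound on detector changes has not been matched. Third, it is open whether $\log\log N$ can be replaced by $\log\log r$ when all degrees are at most $r$. Such a bound would make the cost per detector doubly logarithmic in the capacity of short-term memory, however many sequences are stored.

## APPENDIX

Here we show that the conclusion of Corollary 1 holds for sequences that are binary apart from their identifiers, provided that $m^{2+\epsilon}\le N\le2^m$. Only the lower bound needs proof.

Apply the construction of Theorem 1 with $m'=\lfloor m/4\rfloor$ and $N'=\lfloor N/m\rfloor$. The corresponding $s$ is again $\log\log N-O(1)$. Number the symbols other than identifiers from $1$ to at most $m'$. Encode symbol $q$ as $0^q1$, and an identifier $I$ as $I1$. The total length is at most $N$. Each fair choice between two symbols becomes a fair choice between $0$ and $1$ at the first place where their codes differ. So the bound on mismatches is preserved.

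It remains to store the encoded sequences. For an original context $u$, let $\tilde u$ be $I1$ if $u$ is an identifier $I$, and otherwise $1$ followed by the code of $u$. Use the detectors $0\to0$, $1\to0$, and $I\to1$ for each identifier. In addition, use the context $\tilde u0^q$ for each symbol $q$ anticipated by an original detector whose context is a suffix of $u$, including $u$ itself. It anticipates $1$ if $q=\alpha(u)$, and $0$ otherwise. By (1), there are at most $2m'+2\le m$ detectors.

Consider the code of an original history followed by $q$ zeros, and let $u$ be the context of the original winner. If any of the additional contexts matches, then $\tilde u0^q$ is a context and wins. It anticipates $1$ exactly when $q=\alpha(u)$. If none matches, then $q\ne\alpha(u)$ and the memory anticipates $0$. Both answers are correct.
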